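\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Dequantizing the memory of quantum machine learning models on tree tensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A quantum machine-learning model arranged on a chain or a tree passes $n$ qubits along each bond, whereas its classical tensor-network contraction passes $4^n$ numbers. We show that this gap can be essential only if the data are strongly correlated. Suppose that each of $R$ nodes applies an arbitrary quantum channel selected by its own feature, that the output is one bounded expectation value, and that the \emph{data distribution} has bond dimension $K$ on the same tree. Then a deterministic classical model with $O(K\log 2KR)+\mathrm{poly}(n,\log R,1/\epsilon)$ bits per bond reproduces the output with mean squared error $\epsilon$. Measurements, resets and unbounded fan-in are allowed. The classical model depends on the distribution, and we bound its memory, not its description length. Conversely, there are hidden Markov data on which $O(\log K)$ qubits cannot be replaced by $o(K^{1/4})$ bits. Uploading uniformly random features twice also yields an exponential advantage over classical models that read them in the same order.
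\end{abstract}

\maketitle

\section{\label{Sec:I}Introduction}

A variational quantum machine learning (VQML) model loads classical features into a quantum circuit and returns an expectation value. To locate a possible advantage, one asks which of the resulting functions a classical model can reproduce with comparable resources~\cite{Schreiber,Shin,Masot}. Shin, Teo and Jeong~\cite{Shin} wrote every VQML model as a matrix product state (MPS) model and measured approximation by the mean squared error over the data. They identified entanglement of the coefficient tensor as the obstacle to a small classical bond dimension. They also left two questions: what other classical models can achieve, and which data could support an advantage.

Here we answer these questions for one resource, the memory carried across a bond. Exponential quantum advantages in this resource are known without computational assumptions. They were first found for structured data streams~\cite{LeGall,Gavinsky,KPV}, and recently for machine-learning tasks~\cite{Zhao} and randomly ordered streams~\cite{Bouland,Voronova}. In the other direction, a \emph{single} quantum message between two parties with independent inputs can be replaced by a classical message of comparable length, if the goal is to predict one bit~\cite{KNR,Aaronson,KonigTerhal,JainZhang,Boddu}.

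The two-party results cannot simply be iterated over the $R$ bonds of a large model. Errors add up from bond to bond, as in the usual MPS truncation bound~\cite{Verstraete}, and an error $1/R$ on one bond can cost a factor of nearly $R$ in memory. Nor is there a fixed supply of entropy against which to charge the errors, since a model that resets qubits can discard entropy indefinitely.

We overcome this difficulty for arbitrary quantum channels on arbitrary trees. The classical memory needed to approximate one bounded expectation value in mean square is polynomial in the number $n$ of qubits per bond, in $\log R$, in the inverse error, and in the bond dimension $K$ of the data distribution. The bond dimension $4^n$ of the model thus enters only through its logarithm. The bond dimension of the data enters polynomially, and we prove that it must. Our classical models are nonuniform, meaning that their update rules are unrestricted lookup tables. This is the setting in which memory lower bounds are usually proved.

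The classical model keeps the name of a quantum state on each bond. It merges states to limit the number of names, and then splits each merged state at random. Our main technical result is that the splitting can be chosen to raise a bounded potential by a large multiple of the merging error. Since quantum channels never lower this potential, the total error is small.

The models are defined in Sec.~\ref{Sec:II}. Section~\ref{Sec:III} states the dequantization theorem and derives it from two lemmas, whose proofs occupy the appendices. Lower bounds follow in Sec.~\ref{Sec:IV}, and Sec.~\ref{Sec:VII} discusses limitations and earlier work.

\section{\label{Sec:II}Preliminaries of quantum and classical tree models}

Consider a rooted tree with nodes $1,\dots,R$, numbered so that children precede their parent. Let $\mathcal V_t$ consist of node $t$ and its descendants. Node $t$ receives a feature $x_t$, which may be discrete, continuous or vector valued.

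In a \emph{quantum tree model of width $n$}, node $t$ applies a channel $\Phi_t^{x_t}$ to the registers received from its children and passes on a register of $n$ qubits. At a leaf this channel prepares a state. The dependence on $x_t$ is only required to be measurable. If $\rho(x)$ is the state leaving the root, the model function is
\begin{equation}
f_Q(x)=\Tr[O\rho(x)],\qquad O=O^\dagger,\quad \|O\|\le1 .
\end{equation}
Trainable parameters are fixed at arbitrary values and absorbed into the channels.

A chain describes a one-pass quantum streaming algorithm. It also describes the layered circuits of Refs.~\cite{Perez,Shin}, with or without noise, when $x_t$ is the list of encoding angles in layer $t$. Binary trees describe hierarchical classifiers~\cite{Grant,Huggins}. A star describes many separately encoded registers followed by a joint measurement.

\begin{definition}[Bond dimension of the data]
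A distribution $\mu$ of $x=(x_1,\dots,x_R)$ has bond dimension at most $K$ if, for every $t$, the measures $\mu(A\times\,\cdot\,)$ span a space of dimension at most $K$ as $A$ ranges over events of the features in $\mathcal V_t$.
\end{definition}

For finite alphabets this is the rank of the probability tensor across each bond. Independent features have $K=1$. Mixtures of $K$ product distributions, and hidden Markov models with $K$ hidden states on the tree, have bond dimension at most $K$. Re-uploading a datum makes two features equal, which may make $K$ very large or infinite.

\begin{definition}[Classical tree model]
In a classical tree model with memory $m$, each node passes on an $m$-bit string that is a deterministic function of its feature and of the strings of its children. The output $f_C(x)$ is a real function of the string leaving the root.
\end{definition}

This is a tree tensor network with bond dimension $2^m$ whose node tensors have entries $0$ and $1$. It is evaluated by following a single index on each bond. As in Ref.~\cite{Shin}, we compare models by
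\begin{equation}
\mathcal D_2(f_Q,f_C)=\E_{x\sim\mu}\,[f_Q(x)-f_C(x)]^2 .
\end{equation}

For a state $\rho$ and a Hermitian matrix $X$, we write
\begin{equation}
C(\rho,X)=\Tr(\rho^{1/2}X\rho^{1/2}X),\qquad 0\le C(\rho,X)\le\Tr(\rho X^2).
\end{equation}
This function is concave in $\rho$~\cite{Lieb}, and every channel $\Phi$ satisfies~\cite{Uhlmann}
\begin{equation}\label{eq:monotone}
C(\rho,\Phi^\dagger(X))\le C(\Phi(\rho),X).
\end{equation}
The Hilbert--Schmidt norm is denoted by $\|\cdot\|_2$. All ensembles below are finite and have positive weights.

\section{\label{Sec:III}Dequantization of the memory of quantum models}

\begin{theorem}[Quantum memory is dequantizable on data of low bond dimension]\label{thm:main}
Let $f_Q$ be a quantum tree model of width $n$ with $R$ nodes, let $\mu$ have bond dimension at most $K$ on that tree, and let $0<\epsilon\le1$. There is a classical model on the same tree, depending on $\mu$ and on the quantum model, with $|f_C|\le1$, $\mathcal D_2(f_Q,f_C)\le\epsilon$, and memory
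\begin{equation}\label{eq:main}
m=O\!\left(K\log(2KR)+\frac{n^2(n+J)J^5}{\epsilon^5}\right),\qquad J=\left\lceil\log_2\frac{320R}{\epsilon}\right\rceil .
\end{equation}
The implied constant is universal.
\end{theorem}

\begin{corollary}[Classification]\label{cor:class}
In the same setting, let a label $b\in\{\pm1\}$ have any joint distribution with $x$. Suppose that $O^2=I$ and that measuring $O$ predicts $b$ with error probability $p$. Then a classical model with the memory in Eq.~\eqref{eq:main} predicts $b$ with error probability at most $p+\sqrt\epsilon/2$.
\end{corollary}

\begin{proof}
We have $p=(1-\E[bf_Q])/2$. Comparing $f_C$ with a uniform random threshold in $[-1,1]$ gives error probability $(1-\E[bf_C])/2\le p+\sqrt\epsilon/2$. Fix the best threshold.
\end{proof}

Read in reverse, the corollary converts classical memory lower bounds under such distributions into quantum ones. We now describe the two ingredients of Theorem~\ref{thm:main}.

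\subsection{Making the correlations visible}

The first ingredient accounts for all of the dependence on $K$. Its proof is in Appendix~\ref{app:visible}.

\begin{lemma}[Visible labels]\label{lem:visible}
Let $\mu$ have finite alphabets and bond dimension at most $K$. There are a strictly positive distribution $\hat\mu\ge\mu/4$ and labels $\nu_1,\dots,\nu_R$ with the following properties. Each $\nu_t$ has $O(K\log 2KR)$ bits and is a function of $x_t$ and the labels of the children of $t$. Under $\hat\mu$, the features inside and outside $\mathcal V_t$ are independent given $\nu_t$.
\end{lemma}

\subsection{Merging and splitting on one bond}

The environment of a bond is described by a finitely supported random variable $y$. It specifies a positive definite state $\eta_y$ of some spectator registers, and an observable $O_y$ with $\|O_y\|\le1$ on the bond and the spectators together. For an $n$-qubit state $\rho$, define
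\begin{equation}\label{eq:potential}
F(\rho)(y)=\Tr[(\rho\otimes\eta_y)O_y],\qquad
\Psi(\rho)=\|F(\rho)\|^2+\E_y\,C(\rho\otimes\eta_y,O_y).
\end{equation}
Norms and inner products of functions of $y$ are those of $L^2$. Clearly $0\le\Psi\le2$. The first term of $\Psi$ is convex and rewards splitting a state. The second is concave and rewards merging.

\begin{lemma}[Merging errors are paid for by the potential]\label{lem:merge}
Let $0<s\le1/512$, let $J\ge1$ be an integer, and let $\{p_a,\rho_a\}$ be an ensemble of $n$-qubit states with $\rho_a\ge2^{-n-J}I$. The indices $a$ can be partitioned into at most $2^{m_0}$ cells, where
\begin{equation}
m_0=O\big(n^2J^5s^{-4}[n+J+\log(1/s)]\big),
\end{equation}
and the mean state of each cell $M$ can be split into positive definite states as $\sigma_M=\sum_zq_{z|M}\sigma_{M,z}$, so that
\begin{equation}\label{eq:merge}
\E\|F(\rho_a)-F(\sigma_M)\|^2\le512s\,\big[\E\Psi(\sigma_{M,Z})-\E\Psi(\rho_a)\big]+5\cdot2^{-J}.
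\end{equation}
Here $a$ has law $p$, $M$ is its cell, and $Z$ has law $q_{\cdot|M}$.
\end{lemma}

The essential feature is that the additive error is exponentially small in $J$, while $m_0$ is polynomial in $J$. The proof is given in Appendices~\ref{app:split}--\ref{app:merge}.

\subsection{Construction of the classical model}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Regularization.} At each node, round the channel to a finite $2^{-J}$-net in diamond norm, and follow it by complete depolarization with probability $2^{-J}$. The new model function $f$ obeys $|f-f_Q|\le3R2^{-J}\le\sqrt\epsilon/2$, and every state leaving a node is at least $2^{-n-J}I$. Replace each feature by the index of its net element, which does not increase $K$. Apply Lemma~\ref{lem:visible}, and take expectations under $\hat\mu$ from now on. Set $s=2^{-16}\epsilon$.

\emph{A randomized model.} We treat the nodes in order. After step $t$, call a node \emph{active} if it has been treated and its parent, if any, has not. Every active node $u$ holds a name $M_u$, which includes $\nu_u$, and a random index $Z_u$. Together they specify a state $\sigma_{M_u,Z_u}$. Let $G_t$ be the list of these pairs, together with $x_{t+1},\dots,x_R$. Let $\Omega_t$ be the tensor product of the active states, and let $O_t$ be $O$ pulled back through the untreated channels. Define
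\begin{equation}
f_t=\Tr(\Omega_tO_t),\qquad \Psi_t=\E\big[f_t^2+C(\Omega_t,O_t)\big]\in[0,2].
\end{equation}
Initially $G_0=x$, $\Omega_0=1$ and $f_0=O_0=f(x)$.

For step $t$, write $G_{t-1}=(a,y)$. Here $a$ consists of $x_t$ and the pairs $(M_u,Z_u)$ of the children of $t$, and $y$ is the rest. The variable $a$ determines $\nu_t$ and the state $\rho_a$ obtained by applying $\Phi_t^{x_t}$ to the states of the children. The variable $y$ determines $O_y=O_t$ and the product $\eta_y$ of the other active states. Moreover, $a$ and $y$ are generated with separate random choices from the features inside and outside $\mathcal V_t$, respectively. They are therefore independent given $\nu_t$.

Apply Lemma~\ref{lem:merge} to their conditional laws, separately for each value of $\nu_t$. Let $M_t$ consist of $\nu_t$ and the cell of $a$, and draw $Z_t$ from $q_{\cdot|M_t}$ with fresh randomness. Applying $\Phi_t^{x_t}$ to the state instead of the observable preserves the expectation value, and by Eq.~\eqref{eq:monotone} it does not decrease $C$. Thus $\E\Psi(\rho_a)\ge\Psi_{t-1}$. The merging errors $\ell_t=\E[F(\rho_a)(y)-F(\sigma_{M_t})(y)]^2$ consequently satisfy
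\begin{equation}\label{eq:total}
\sum_{t=1}^R\ell_t\le512s\sum_{t=1}^R(\Psi_t-\Psi_{t-1})+5R2^{-J}\le\frac{\epsilon}{32}.
\end{equation}

\emph{The bias.} Put $\bar f(x)=\E[f_R|x]=\E[\Tr(O\sigma_{M_R})|x]$, $h=f-\bar f$, and $h_t=\E[h|G_t]$. The variables $G_0,G_1,\dots$ form a Markov chain, and $Z_t$ is drawn from $M_t$ alone. Hence $h_t=\E[h_{t-1}|M_t,y]$, and
\begin{equation}
\sum_t\E(h_{t-1}-h_t)^2=\sum_t(\E h_{t-1}^2-\E h_t^2)\le\E h^2 .
\end{equation}
Given $(M_t,y)$, both $f_{t-1}=F(\rho_a)(y)$ and $f_t$ have mean $F(\sigma_{M_t})(y)$. It follows that
\begin{equation}
\E[hf_{t-1}]-\E[hf_t]=\E\big[(h_{t-1}-h_t)\big(F(\rho_a)(y)-F(\sigma_{M_t})(y)\big)\big].
\end{equation}
The left sides sum to $\E h^2$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:total} now give $\E h^2\le\epsilon/32$.

\emph{Fixing the randomness.} Run $N_S=\lceil32/\epsilon\rceil$ independent copies on the same input, and let $f_C$ be the average of their values $\Tr(O\sigma_{M_R})$. Its expected squared distance from $f$ is at most $\epsilon/32+1/N_S\le\epsilon/16$. Fix random seeds that achieve this bound. The index $Z_t$ is then a function of $M_t$ in each copy, so a node only has to send $\nu_t$ and $N_S$ cell indices. This gives Eq.~\eqref{eq:main}. Finally, $\mu\le4\hat\mu$ implies $\mathcal D_2(f,f_C)\le\epsilon/4$, and the triangle inequality gives $\mathcal D_2(f_Q,f_C)\le\epsilon$.
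\end{proof}

\section{\label{Sec:IV}Limits on the dequantization of memory}

All examples in this section are chains. We may assume $|f_C|\le1$, since clipping the output does not increase the error.

\subsection{Width, accuracy and length}

\begin{proposition}[Costs for independent features]\label{prop:basic}
(a) For integers $l,b\ge1$, there is a two-node model of width $n=lb$ with independent features for which the error $\epsilon=2^{-b-1}$ requires $m=\Omega(n/[\epsilon\log(1/\epsilon)])$.
(b) For the one-qubit model $f_Q=\cos(x_1+\dots+x_R)$ with independent uniform angles, the error $1/4$ requires $m\ge\frac12\log_2R-1$.
\end{proposition}

\begin{proof}
(a) Let $d=2^{b-1}$. The first node encodes $ld$ uniform signs $u_{ji}$ in the $l$ states $(\ket0+d^{-1/2}\sum_{i=1}^du_{ji}\ket i)/\sqrt2$. The second receives a uniform pair $(j,i)$ and reads out $\ket0\bra i+\ket i\bra0$ on register $j$, so that $f_Q=u_{ji}/\sqrt d$. An error of at most $1/(4d)$ lets one recover $u_{ji}$ with probability at least $3/4$. Fano's inequality gives $m=\Omega(ld)$.

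(b) Let $\chi=2^m$, let $M_t$ be the string sent by node $t$, and put $c_t(M)=\E[e^{i(x_1+\dots+x_t)}1_{M_t=M}]$. For any $\chi$ angles $\theta_M$, summing over the gaps between them and using concavity of the sine gives $\E_x\max_M\cos(x-\theta_M)\le(\chi/\pi)\sin(\pi/\chi)$. Taking $\theta_M=\arg c_t(M)$ shows that $\sum_M|c_t(M)|$ is at most this factor times $\sum_M|c_{t-1}(M)|$. Hence $\E[f_Qf_C]\le e^{-\pi^2R/(6\chi^2)}$. An error of at most $1/4$ requires $\E[f_Qf_C]\ge1/8$, and so $\chi^2\ge R/4$.
\end{proof}

\subsection{Hidden correlations}

We use the level-one and level-two inequalities~\cite{KKL,ODonnell}. If $u$ is uniform on a subset of $\{\pm1\}^d$ of density $\alpha$, then
\begin{equation}\label{eq:level}
\sum_i(\E u_i)^2\le2\ln(1/\alpha),\qquad \sum_{i<j}(\E u_iu_j)^2\le e^2\ln^2(e/\alpha).
\end{equation}
Also, any $2^m$ probabilities summing to one satisfy $\sum\alpha\ln^2(e/\alpha)\le(m+1)^2$, because $\ln^2(et)$ is concave for $t\ge1$. The next example repeats a weakly biased version of the hidden matching problem of Ref.~\cite{Gavinsky}.

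\begin{proposition}[A polynomial dependence on $K$ is necessary]\label{prop:hidden}
Let $d\ge2$ be a power of two. There is a model with $R=4d^2$ and $n=O(\log d)$, and a distribution of bond dimension at most $K=d^2$, for which the error $1/25$ requires $m=\Omega(K^{1/4})$.
\end{proposition}

\begin{proof}
Draw a hidden uniform sign $\zeta$. There are $2d^2$ rounds, independent given $\zeta$, each with two features. The first is $u\in\{\pm1\}^d$. The second is the adjacency matrix $W$ of a perfect matching on $d$ points with a sign on each edge. Relative to the uniform law, whose expectation we write as $\E_0$, the pair has density $1+\zeta\beta$, where $\beta=u^TWu/d$. The rank across any bond is at most $2[1+\binom d2]\le d^2$. Equivalently, one hidden edge $\{i,j\}$ of the matching satisfies $W_{ij}u_iu_j=\zeta$, so this is a hidden Markov source with $O(d^2)$ states.

In each round the quantum model prepares $d^{-1/2}\sum_iu_i\ket i$, measures $W$, and adds the outcome $\pm1$ to a counter. It outputs the sign of the counter. Given $\zeta$, an outcome has mean $\zeta\,\E_0\beta^2=2\zeta/d$, so Hoeffding's inequality gives $\E(f_Q-\zeta)^2\le4e^{-4}$. If $\mathcal D_2\le1/25$, then $\E(f_C-\zeta)^2<1/4$, and the final string has mutual information $\Omega(1)$ with $\zeta$.

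Let $M$ be the string entering a round and $M'$ the string sent after reading $u$. The round increases the mutual information by at most $I(\zeta:M',W|M)$. For fixed $M$ and $\zeta$, the pair $(M',W)$ has density $1+\zeta\,\E_0[\beta|M',W]$ relative to its law under uniform inputs. Bounding relative entropy by the $\chi^2$ divergence shows that the increase is at most the average over $M$ of
\begin{equation}
\E_0\big(\E_0[\beta|M',W]\big)^2=\frac{4}{d^2(d-1)}\,\E_0\sum_{i<j}\big(\E_0[u_iu_j|M']\big)^2\le\frac{4e^2(m+1)^2}{d^2(d-1)}.
\end{equation}
Summing over the rounds gives $m=\Omega(\sqrt d)$.
\end{proof}

\subsection{Data re-uploading}

The required correlations can also be created by the encoding. In the following example the second upload acts as a syndrome measurement, as in error-corrected sensing~\cite{Kessler}.

\begin{proposition}[A second upload gives an exponential advantage]\label{prop:twice}
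Let $d\ge2$ be a power of two, and let $u_r,w_r\in\{\pm1\}^d$, $r=1,\dots,d$, be independent and uniform. On the feature sequence $u_1,w_1,u_1,\dots,u_d,w_d,u_d$, there is a model of width $\log_2d+2$ for which the error $1/25$ requires $m=\Omega(\sqrt d)$.
\end{proposition}

\begin{proof}
A pointer qubit starts in $\ket+$. On a block $u,w,u$, prepare $\ket{\psi_u}=d^{-1/2}\sum_i\ket i\ket{u(i)}$, where $\ket{\pm1}$ are the eigenstates of $Z$. With $U_w=\sum_iw(i)\ket i\bra i\otimes Z$, apply $(I+iZ\otimes U_w)/\sqrt2$ to the pointer and this register. Then measure the projector onto $\ket{\psi_u}$, apply $Z$ to the pointer if the test fails, and discard the register.

With $\beta=\langle u,w\rangle/d$, the Kraus operators on the pointer are $(I+i\beta Z)/\sqrt2$ and $\sqrt{(1-\beta^2)/2}\,I$. A final Pauli measurement therefore yields
\begin{equation}
f_Q=\operatorname{Im}\prod_{r=1}^d(1+i\beta_r-\beta_r^2).
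\end{equation}
The sum $G=\sum_r\beta_r$ has $\E G^2=1$ and $\E[f_QG]=(1-1/d)^{d-1}\ge1/e$. An error of at most $1/25$ thus forces $\E[f_CG]\ge1/6$.

Let $\mathcal M$ be the list of all strings sent. Given the earlier strings, the three strings of block $r$ partition the pairs $(u_r,w_r)$ into at most $2^{3m}$ product sets. Given $\mathcal M$, the block is uniform on its product set. If this set has density $\alpha$, Eq.~\eqref{eq:level} gives $|\E[\beta_r|\mathcal M]|\le\ln(1/\alpha)/d$. These conditional means are martingale differences in $r$, so
$1/36\le\E(\E[G|\mathcal M])^2\le(3m+1)^2/d$.
\end{proof}

For a constant error $\epsilon\le1/25$, our results can be summarized as follows.
\begin{itemize}
\item If $K$ and $\log R$ are polynomial in $n$, every quantum tree model has a classical approximation with $\mathrm{poly}(n)$ memory.
\item For chains with $R\ge4K$ and $n$ at least a large constant times $\log K$, the worst-case classical memory is polynomially related to $n+K+\log R$. This follows by padding the examples in Propositions~\ref{prop:basic} and~\ref{prop:hidden}.
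\item Independence of the underlying data does not prevent an exponential advantage if the data are uploaded twice.
\end{itemize}

\section{\label{Sec:VII}Conclusions and Discussions}

The coefficient entanglement studied in Ref.~\cite{Shin} controls how many numbers a linear contraction carries across a bond. We have shown that, for a tree model, the number of classical bits that \emph{must} be carried is controlled by the data. At constant error and with $\log R=\mathrm{poly}(n)$, an exponential memory advantage for one expectation value requires data of exponentially large bond dimension. No choice of channels or parameters can replace this requirement.

The scope of the theorem should be kept in mind. It gives neither short descriptions nor efficient training of the classical tables, so it is not dequantization in the polynomial-time sense of Ref.~\cite{Shin}. It concerns a fixed distribution. Samples from an unknown distribution, as used in Ref.~\cite{Zhao}, form a mixture whose bond dimension can be very large. It does not cover search or sampling, where hidden matching gives an exponential advantage even for independent inputs~\cite{BarYossef}. We also do not expect it to extend to networks with loops. For circuits of two-qubit gates, such an extension would give classical circuits of quasipolynomial size for every efficient quantum computation on random inputs.

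The closest earlier results are the two-party simulations of Refs.~\cite{KNR,Aaronson,KonigTerhal,JainZhang,Boddu}. They have better parameters on one bond, but do not control the accumulation of errors over many bonds. Cosentino, Kothari and Paetznick~\cite{Cosentino} dequantized read-once quantum formulas whose wires are single qubits and which compute Boolean functions. For $K=1$, Theorem~\ref{thm:main} is a counterpart for memory of the average-case query simulation proposed by Aaronson and Ambainis~\cite{AA}.

Several tools in the appendices are borrowed. The instrument in Appendix~\ref{app:split} implements the pretty good measurement, which K\"onig and Terhal~\cite{KonigTerhal} used for a single message. Appendix~\ref{app:filter} follows the isometry and resolvent method of Petz~\cite{Petz} and of Carlen and Vershynina~\cite{CV}. The entropy argument in Appendix~\ref{app:corr} is a version of the pinning lemma~\cite{Montanari,RT}. To our knowledge, the potential in Eq.~\eqref{eq:potential} and the multiscale argument proving Lemma~\ref{lem:merge} are new. The optimal exponents of $n$ and $K$ remain open.

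\appendix

\section{\label{app:visible}Construction of the visible labels}

\begin{proof}[Proof of Lemma~\ref{lem:visible}]
Let $\mu_0$ be the equal mixture of $\mu$ and the uniform distribution. Put $K'=K+1$, $\delta=1/(2R)$ and $N=2RK'$. We construct positive distributions $\mu_t\ge(1-\delta)\mu_{t-1}$ that have rank at most $K'$ across the bond of every node $u>t$, and that factorize for every $u\le t$ as
\begin{equation}\label{eq:factor}
\mu_t(x)=\alpha_u(x_{\mathcal V_u})\,\beta_u(\nu_u,x_{\mathcal V_u^c}).
\end{equation}
The factors may depend on $t$. Equation~\eqref{eq:factor} expresses the required conditional independence.

At step $t$, write $x=(a,b)$ for the features inside and outside $\mathcal V_t$, and let $\pi_a=\mu_{t-1}(\,\cdot\,|a)$. By Eq.~\eqref{eq:factor} for the children of $t$, the law $\pi_a$ depends only on $x_t$ and their labels. Among the $\pi_a$, choose a basis $v_1,\dots,v_k$ of their span that has maximal volume. Then $k\le K'$, and Cramer's rule gives $\pi_a=\sum_ic_iv_i$ with $|c_i|\le1$. Normalization gives $\sum_ic_i=1$.

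Round each $(1-\delta)c_i$ up to a multiple of $1/N$. The sum is then at most $1-\delta+K'/N=1$. Increase the first coefficient until the sum is one. The resulting combination $\hat\pi_a$ is a probability distribution with $\hat\pi_a\ge(1-\delta)\pi_a$. Its coefficients lie in $[-1,1]$, so it takes at most $(2N+1)^{K'}$ values. Define
\begin{equation}
\nu_t=\hat\pi_a,\qquad \mu_t(a,b)=\mu_{t-1}(a)\,\hat\pi_a(b).
\end{equation}
This has the form~\eqref{eq:factor} for $u=t$.

The tensor $\mu_t$ arises from $\mu_{t-1}$ by a linear map on the index $a$. For $u>t$, the set $\mathcal V_t$ lies on one side of the bond of $u$, so the rank does not increase. For $u<t$ with $\mathcal V_u$ disjoint from $\mathcal V_t$, the map only changes $\beta_u$. For $\mathcal V_u\subset\mathcal V_t$, the marginal $\mu_{t-1}(a)$ factorizes at $u$, and $\hat\pi_a$ depends on $x_{\mathcal V_u}$ only through $\nu_u$. This completes the induction. Take $\hat\mu=\mu_R\ge(1-\delta)^R\mu/2\ge\mu/4$.
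\end{proof}

\section{\label{app:split}Splitting by repeated measurement}

Let $\{p_a,\rho_a\}$ be an ensemble of positive definite states with mean $\sigma$. The operators $T_a=\sqrt{p_a}\,\rho_a^{1/2}\sigma^{-1/2}$ satisfy
\begin{equation}
\sum_aT_a^\dagger T_a=I,\qquad T_a\sigma T_a^\dagger=p_a\rho_a .
\end{equation}
For a word $z=a_1\cdots a_k$ of length $k\ge0$, put $T_z=T_{a_k}\cdots T_{a_1}$ and
\begin{equation}\label{eq:words}
A_z=T_z\sigma^{1/2},\qquad q_z=\|A_z\|_2^2,\qquad \sigma_z=A_z^\dagger A_z/q_z,\qquad \tau_z=A_zA_z^\dagger/q_z .
\end{equation}
Then $\sigma=\sum_{|z|=k}q_z\sigma_z$, which we call the \emph{$k$-fold splitting}. It is trivial for $k=0$ and is the original ensemble for $k=1$. All the $A_z$ are invertible. We write $A_z=\sqrt{q_z}\,U_z\sigma_z^{1/2}$ with $U_z$ unitary, so that $\tau_z=U_z\sigma_zU_z^\dagger$. Expanding the product shows that $A_z^\dagger=A_{\bar z}$, where $\bar z$ is the reversed word. Hence $q_{\bar z}=q_z$ and $\tau_z=\sigma_{\bar z}$.

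\begin{lemma}[The cost of splitting is at most linear]\label{lem:linear}
For Hermitian $X$, let $\Gamma_k(X)=C(\sigma,X)-\sum_{|z|=k}q_zC(\sigma_z,X)$. Then $\Gamma_k(X)\le k\,\Gamma_1(X)$.
\end{lemma}

\begin{proof}
Give the Hermitian matrices the inner product $\langle X,X'\rangle=\Tr(\sigma^{1/2}X\sigma^{1/2}X')$. The map $\mathcal T(X)=\sum_aT_a^\dagger XT_a$ satisfies
\begin{equation}
\langle X,\mathcal TX'\rangle=\sum_ap_a\Tr(\rho_a^{1/2}X\rho_a^{1/2}X').
\end{equation}
It is therefore self-adjoint and positive semidefinite, and Bernoulli's inequality gives $1-\mathcal T^k\le k(1-\mathcal T)$. Using $A_z=\sqrt{q_z}\,\tau_z^{1/4}U_z\sigma_z^{1/4}$, the Cauchy--Schwarz inequality, and reversal of words, we find
\begin{equation}
\langle X,\mathcal T^kX\rangle=\sum_z\Tr(XA_z^\dagger XA_z)\le\sum_zq_z\frac{C(\sigma_z,X)+C(\tau_z,X)}2=\sum_zq_zC(\sigma_z,X).
\end{equation}
Thus $\Gamma_k(X)\le\langle X,(1-\mathcal T^k)X\rangle\le k\langle X,(1-\mathcal T)X\rangle=k\,\Gamma_1(X)$.
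\end{proof}

\section{\label{app:filter}Filtered observables}

We next show that a splitting of small cost hardly disturbs an observable, once matrix elements between very different eigenvalues of the state are damped. For $0<s\le1/3$ and $u>0$, let $h_c(u)=u/(u+c)$ and
\begin{equation}
\phi(u)=h_s(u)-h_{1/s}(u)=\frac{1-s^2}{(1+su)(1+s/u)}.
\end{equation}
Then $0<\phi(u)=\phi(1/u)\le1$, and $\phi_1:=\phi(1)\ge1/2$. In an eigenbasis of a positive definite state $\rho$ with eigenvalues $r_i$, define $X^{[\rho]}_{ij}=\phi(\sqrt{r_i/r_j})X_{ij}$. For Hermitian $X$ this matrix is Hermitian, and
\begin{equation}\label{eq:filterbasic}
\Tr(\rho X^{[\rho]})=\phi_1\Tr(\rho X),\qquad \Tr[\rho(X^{[\rho]})^2]\le\Tr(\rho X^2).
\end{equation}

\begin{lemma}[Stability of filtered observables]\label{lem:filter}
Let $\sigma=\sum_zq_z\sigma_z$ be any splitting into positive definite states, let $X$ be Hermitian, and put $\Gamma=C(\sigma,X)-\sum_zq_zC(\sigma_z,X)$. Then
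\begin{align}
\sum_zq_z\big[\Tr(\sigma_zX^{[\sigma]})-\phi_1\Tr(\sigma_zX)\big]^2&\le2s\Gamma,\label{eq:filter1}\\
\sum_zq_z\big\|\sigma_z^{1/2}\sigma^{-1/2}X^{[\sigma]}\sigma^{1/2}-X^{[\sigma_z]}\sigma_z^{1/2}\big\|_2^2&\le2\Gamma/s.\label{eq:filter2}
\end{align}
\end{lemma}

\begin{proof}
On complex matrices with the Hilbert--Schmidt inner product, the operator $S\xi=\sigma^{1/2}\xi\sigma^{-1/2}$ is positive definite. Let $S'$ be the direct sum of the corresponding operators for the $\sigma_z$. The map
\begin{equation}
V(Y\sigma^{1/2})=\big(\sqrt{q_z}\,Y\sigma_z^{1/2}\big)_z
\end{equation}
is an isometry. Also $V^\dagger S'^2V=S^2$, since $\sum_zq_z\|\sigma_z^{1/2}Y\|_2^2=\|\sigma^{1/2}Y\|_2^2$. Put $W=S'V-VS$, $G=S-V^\dagger S'V$ and $\xi=X\sigma^{1/2}$. Then $W^\dagger W=GS+SG$ and $\Gamma=\langle\xi,G\xi\rangle$. Differentiating $\langle e^{-tS}\xi,Ge^{-tS}\xi\rangle$ in $t$ gives
\begin{equation}
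\Gamma=\int_0^\infty\|We^{-tS}\xi\|^2\,dt .
\end{equation}
Since $(S+c)^{-1}=\int_0^\infty e^{-ct}e^{-tS}dt$, the Cauchy--Schwarz inequality yields $\|W(S+c)^{-1}\xi\|\le\sqrt{\Gamma/(2c)}$ for every $c>0$. By the resolvent identity,
\begin{equation}
\delta_c:=Vh_c(S)\xi-h_c(S')V\xi=-c\,(S'+c)^{-1}W(S+c)^{-1}\xi .
\end{equation}
Let $P$ project onto the unit vector $\sigma_z^{1/2}$ in each summand. These vectors are fixed by $S'$, so
\begin{equation}
\|\delta_c\|\le\sqrt{\frac{\Gamma}{2c}},\qquad \|P\delta_c\|\le\frac{\sqrt c}{1+c}\sqrt{\frac\Gamma2}.
\end{equation}
The vector $\delta_s-\delta_{1/s}$ has components $\sqrt{q_z}(X^{[\sigma]}-X^{[\sigma_z]})\sigma_z^{1/2}$. The left side of Eq.~\eqref{eq:filter1} is therefore $\|P(\delta_s-\delta_{1/s})\|^2\le2s\Gamma$.

Next, $u\phi(u)=s^{-1}h_{1/s}(u)-s\,h_s(u)$. Hence $s^{-1}\delta_{1/s}-s\,\delta_s$ has components
\begin{equation}
\sqrt{q_z}\big(\sigma^{1/2}X^{[\sigma]}\sigma^{-1/2}\sigma_z^{1/2}-\sigma_z^{1/2}X^{[\sigma_z]}\big),
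\end{equation}
and its norm is at most $(1+s)\sqrt{\Gamma/(2s)}$. Taking adjoints proves Eq.~\eqref{eq:filter2}.
\end{proof}

\section{\label{app:corr}Spread ensembles}

From now on we work in the setting of Lemma~\ref{lem:merge}, and we put
\begin{equation}\label{eq:constants}
\Lambda=2^{n+J},\qquad \kappa=\frac{s^2}{64nJ^2},\qquad \vartheta=\frac{\kappa\,2^{-J}}{16\Lambda^2}.
\end{equation}
Call an ensemble \emph{spread} if $F(\rho_a)=c+re_a$ for a real function $c$ of $y$ and a number $r>0$, where
\begin{equation}\label{eq:spread}
1-\kappa^2\le\|e_a\|^2\le1,\qquad \sum_{a,b:\ |\langle e_a,e_b\rangle|>\kappa}p_ap_b\le\vartheta .
\end{equation}
In this appendix we show that a spread ensemble can be merged into a single cell.

Fix such an ensemble, with mean $\sigma$ and the notation of Eq.~\eqref{eq:words}. Note that $\rho_a\le I\le\Lambda\sigma$. For a family $X=(X_y)$ of Hermitian matrices, define
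\begin{equation}
\lambda(X)=\sum_ap_a\,\E_y\,e_a(y)\Tr[(\rho_a-\sigma)X_y].
\end{equation}
Let $\mathcal H_k$ be the real Hilbert space of Hermitian families $w=(w_{z,y})_{|z|=k}$ such that $\Tr(\tau_zw_{z,y})=0$, with norm
\begin{equation}
\|w\|^2=\sum_{|z|=k}q_z\,\E_y\Tr(\tau_zw_{z,y}^2).
\end{equation}
For $k\le k'$, define $L_{k,k'}:\mathcal H_{k'}\to\mathcal H_k$ by
\begin{equation}
(L_{k,k'}w)_{z,y}=\sum_{|z'|=k'-k}T_{z'}^\dagger w_{zz',y}T_{z'} .
\end{equation}
The identity $q_zT_{z'}\tau_zT_{z'}^\dagger=q_{zz'}\tau_{zz'}$ shows that the trace condition is preserved. Together with the Kadison--Schwarz inequality, it also shows that $L_{k,k'}$ is a contraction. We abbreviate $L_k=L_{0,k}$, so that $L_{k'}=L_kL_{k,k'}$.

\begin{lemma}[Decay of correlations]\label{lem:decay}
For $0\le k<2^J$ and $w\in\mathcal H_k$,
\begin{equation}
|\lambda(L_kw)|\le4\sqrt{\frac{\kappa n}{k+1}}\;\|w\| .
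\end{equation}
\end{lemma}

\begin{proof}
Let $az$ be the word $z$ preceded by $a$, and put $p_{a|z}=q_{az}/q_z$. From $q_{az}\tau_{az}=p_aT_z\rho_aT_z^\dagger$ we obtain
\begin{equation}\label{eq:dominate}
\sum_ap_{a|z}\tau_{az}=\tau_z,\qquad p_{a|z}\tau_{az}\le\Lambda p_a\tau_z,\qquad p_{a|z}\le\Lambda p_a .
\end{equation}
Let $H_k$ be the mean von Neumann entropy of $\tau_z$ over words of length $k$, and let $D$ be the relative entropy, both in nats. Then
\begin{equation}
I_k:=\sum_{a,|z|=k}q_{az}D(\tau_{az}\|\tau_z)=H_k-H_{k+1}.
\end{equation}
Data processing under the instrument $\{T_b\}$ gives $q_{az}D(\tau_{az}\|\tau_z)\ge\sum_bq_{azb}D(\tau_{azb}\|\tau_{zb})$. Thus $I_k$ is nonincreasing, and $I_k\le H_0/(k+1)\le n\ln2/(k+1)$.

Put $N_{az}=\tau_{az}^{1/2}-\tau_z^{1/2}$. The standard inequality $D(\rho\|\tau)\ge-2\ln\Tr(\rho^{1/2}\tau^{1/2})\ge\|\rho^{1/2}-\tau^{1/2}\|_2^2$ gives
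\begin{equation}\label{eq:N}
\sum_{a,z}q_{az}\|N_{az}\|_2^2\le I_k .
\end{equation}
We also have $\|N_{az}\|_2^2\le2$ and $N_{az}^2\le2\tau_{az}+2\tau_z$. By the trace condition on $w$,
\begin{equation}\label{eq:expand}
\lambda(L_kw)=\sum_{a,z}q_{az}\,\E_y\,e_a(y)\Tr\big[(N_{az}\tau_z^{1/2}+\tau_z^{1/2}N_{az}+N_{az}^2)\,w_{z,y}\big].
\end{equation}

By the Cauchy--Schwarz inequality, the terms linear in $N_{az}$ contribute at most $2\|w\|\sqrt{\Sigma_1}$ in absolute value, where
\begin{equation}
\Sigma_1=\sum_zq_z\sum_{a,b}p_{a|z}p_{b|z}\langle e_a,e_b\rangle\Tr(N_{az}N_{bz})\le\kappa I_k+2\Lambda^2\vartheta .
\end{equation}
Here we used Eq.~\eqref{eq:N} for the pairs with $|\langle e_a,e_b\rangle|\le\kappa$, and Eqs.~\eqref{eq:spread} and~\eqref{eq:dominate} for the others.

For the quadratic term, put $\omega_{az}=p_{a|z}\tau_z^{-1/4}N_{az}^2\tau_z^{-1/4}\ge0$. Equation~\eqref{eq:dominate} gives $\sum_b\omega_{bz}\le4\tau_z^{1/2}$ and $\omega_{az}\le4\Lambda p_a\tau_z^{1/2}$. Consequently,
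\begin{equation}
\sum_b\Tr(\omega_{az}\omega_{bz})\le4p_{a|z}\|N_{az}\|_2^2,\qquad 0\le\Tr(\omega_{az}\omega_{bz})\le16\Lambda^2p_ap_b .
\end{equation}
The quadratic term in Eq.~\eqref{eq:expand} pairs $\sum_ae_a(y)\omega_{az}$ with $\tau_z^{1/4}w_{z,y}\tau_z^{1/4}$, whose squared Hilbert--Schmidt norm is at most $\Tr(\tau_zw_{z,y}^2)$. It therefore contributes at most $\|w\|\sqrt{\Sigma_2}$, where
\begin{equation}
\Sigma_2=\sum_zq_z\sum_{a,b}\langle e_a,e_b\rangle\Tr(\omega_{az}\omega_{bz})\le4\kappa I_k+16\Lambda^2\vartheta .
\end{equation}
Altogether $|\lambda(L_kw)|\le4\|w\|\sqrt{\kappa I_k+4\Lambda^2\vartheta}$. The claim follows from $4\Lambda^2\vartheta\le\kappa/[4(k+1)]$ and $\ln2+1/4<1$.
\end{proof}

\begin{lemma}[A spread ensemble can be merged]\label{lem:spread}
For a spread ensemble, let
\begin{equation}
\ell=\sum_ap_a\|F(\rho_a)-F(\sigma)\|^2,\qquad
g=\max_{0\le k<2^J}\sum_{|z|=k}q_z\Psi(\sigma_z)-\sum_ap_a\Psi(\rho_a).
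\end{equation}
Then $\ell\le512sg+4\cdot2^{-J}$.
\end{lemma}

\begin{proof}
\emph{Step 1: all splittings are controlled by $B:=g+\ell$.} The choice $k=1$ shows that $g\ge0$. Define
\begin{align}
\Pi_k&=\sum_{|z|=k}q_z\|F(\sigma_z)-F(\sigma)\|^2,\\
\Gamma_k&=\E_y\Big[C(\sigma\otimes\eta_y,O_y)-\sum_{|z|=k}q_zC(\sigma_z\otimes\eta_y,O_y)\Big].
\end{align}
The definition of $g$ says that $\Pi_k-\Gamma_k+\Gamma_1\le B$ for $0\le k<2^J$. At $k=0$ this gives $\Gamma_1\le B$. The $k$-fold splitting of the ensemble $\{p_a,\rho_a\otimes\eta_y\}$ consists of the states $\sigma_z\otimes\eta_y$, so Lemma~\ref{lem:linear} gives $\Gamma_k\le k\Gamma_1$. Hence
\begin{equation}\label{eq:kB}
\Gamma_k\le kB,\qquad \Pi_k\le kB\qquad(0\le k<2^J).
\end{equation}

Let $\bar O_y$ be the partial trace of $(I\otimes\eta_y)O_y$ over the spectators. It is Hermitian, $\|\bar O_y\|\le1$, and $F(\rho)(y)=\Tr(\rho\bar O_y)$. Expanding $C$, whose cross terms vanish, gives
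\begin{equation}
C(\rho\otimes\eta_y,O_y)=C(\rho,\bar O_y)+C(\rho\otimes\eta_y,O_y-\bar O_y\otimes I).
\end{equation}
The last term is concave in $\rho$. Therefore $\E_y\Gamma_k(\bar O_y)\le\Gamma_k$, in the notation of Lemma~\ref{lem:linear}.

\emph{Step 2: the filtered observable decays slowly.} Define $X_0\in\mathcal H_0$ by $X_{0,y}=\bar O_y^{[\sigma]}-\phi_1\Tr(\sigma\bar O_y)I$, and let $X_k=L_k^*X_0$. Equation~\eqref{eq:filterbasic} gives $\|X_k\|\le\|X_0\|\le1$. For every $w\in\mathcal H_k$,
\begin{equation}\label{eq:variational}
\|X_0\|^2-\|X_k\|^2\le\|X_0\|^2-2\langle X_0,L_kw\rangle+\|w\|^2=\sum_z\E_y\|T_zX_{0,y}\sigma^{1/2}-w_{z,y}A_z\|_2^2 .
\end{equation}
Choose $w_{z,y}=U_z[\bar O_y^{[\sigma_z]}-\phi_1\Tr(\sigma_z\bar O_y)I]U_z^\dagger$, which satisfies the trace condition. Since $T_z=\sqrt{q_z}\,U_z\sigma_z^{1/2}\sigma^{-1/2}$, the matrix in the last norm is $\sqrt{q_z}\,U_z$ times
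\begin{equation}
\sigma_z^{1/2}\sigma^{-1/2}\bar O_y^{[\sigma]}\sigma^{1/2}-\bar O_y^{[\sigma_z]}\sigma_z^{1/2}+\phi_1\Tr[(\sigma_z-\sigma)\bar O_y]\,\sigma_z^{1/2}.
\end{equation}
Equations~\eqref{eq:filter2}, \eqref{eq:kB} and~\eqref{eq:variational} now imply, for $k<2^J$,
\begin{equation}\label{eq:slow}
\|X_0\|^2-\|X_k\|^2\le\big(\sqrt{2\Gamma_k/s}+\sqrt{\Pi_k}\big)^2\le4kB/s .
\end{equation}

\emph{Step 3: summation over scales.} Let $k_j=2^j-1$. For $0\le j<J$, put $L=L_{k_j,k_{j+1}}$ and $w^{(j)}=(1-LL^*)X_{k_j}\in\mathcal H_{k_j}$. Since $L^*X_{k_j}=X_{k_{j+1}}$, we have the telescoping identity
\begin{equation}
X_0=\sum_{j=0}^{J-1}L_{k_j}w^{(j)}+L_{k_J}X_{k_J}.
\end{equation}
Since $0\le1-LL^*\le1$, Eq.~\eqref{eq:slow} gives
\begin{equation}
\|w^{(j)}\|^2\le\|X_{k_j}\|^2-\|X_{k_{j+1}}\|^2\le2^{j+3}B/s .
\end{equation}
The growth in $j$ is cancelled by the decay in Lemma~\ref{lem:decay}. Using Eq.~\eqref{eq:constants}, we obtain
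\begin{equation}\label{eq:upper}
|\lambda(X_0)|\le8J\sqrt{2\kappa nB/s}+4\sqrt{\kappa n}\;2^{-J/2}\le\sqrt{2sB}+\tfrac14\,2^{-J/2}.
\end{equation}

\emph{Step 4: comparison with $\ell$.} By Eq.~\eqref{eq:filterbasic},
\begin{equation}
\lambda(X_0)-\phi_1\lambda(\bar O)=\sum_ap_a\,\E_y\,e_a(y)\big[\Tr(\rho_a\bar O_y^{[\sigma]})-\phi_1\Tr(\rho_a\bar O_y)\big].
\end{equation}
Equation~\eqref{eq:filter1} bounds its absolute value by $\sqrt{2sB}$. On the other hand, Eq.~\eqref{eq:spread} gives
\begin{equation}
v:=\sum_ap_a\|e_a\|^2-\Big\|\sum_ap_ae_a\Big\|^2\ge1-\kappa^2-\kappa-\vartheta\ge\tfrac14 .
\end{equation}
We have $\ell=r^2v$ and $\lambda(\bar O)=rv\ge\sqrt\ell/2$. With Eq.~\eqref{eq:upper} and $\phi_1\ge1/2$, this yields $\sqrt\ell\le8\sqrt{2sB}+2^{-J/2}$. Therefore $\ell\le256s(g+\ell)+2\cdot2^{-J}$, and $256s\le1/2$ finishes the proof.
\end{proof}

\section{\label{app:merge}Partition into cells}

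\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Let $d=\lceil J/\kappa^2\rceil$ and $\beta=\vartheta2^{-J}/(2d)$. We partition the indices recursively. A set $A$ at depth $i$ comes with a center $c$ such that $\|F(\rho_a)-c\|\le r_i:=(1-\kappa^2)^{i/2}$ for all $a\in A$. At depth zero, $A$ contains all indices and $c=0$. A set at depth $d$ is declared a cell, and empty sets are discarded.

For a set $A$ at depth $i<d$, put $e_a=[F(\rho_a)-c]/r_i$ and proceed as follows.
\begin{enumerate}
\item Remove the indices with $\|e_a\|^2\le1-\kappa^2$. They form a set at depth $i+1$ with the same center.
\item Suppose that, for some unit vector $v$, the remaining indices with $\langle v,e_a\rangle>\kappa$ have probability at least $\beta\,p(A)$. Remove them. They form a set at depth $i+1$ with center $c+r_i\kappa v$, because $\|e_a-\kappa v\|^2\le1-\kappa^2$. Repeat this as long as possible, which is at most $1/\beta$ times.
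\item Declare the remainder $A^*$ a cell. Call it \emph{light} if $p(A^*)\le2^{-J}p(A)/d$.
\end{enumerate}
There are at most $(2+1/\beta)^d$ cells. By Eq.~\eqref{eq:constants}, this gives the stated bound on $m_0$.

A remainder that is not light is spread under its conditional law. Indeed, step 1 ensures the first condition in Eq.~\eqref{eq:spread}. For $a\in A^*$, the stopping rule of step 2 applies to $v=\pm e_a/\|e_a\|$. The indices $b\in A^*$ with $|\langle e_a,e_b\rangle|>\kappa$ therefore have conditional probability at most $2\beta\,p(A)/p(A^*)\le\vartheta$. For such a cell, choose the splitting that attains $g$ in Lemma~\ref{lem:spread}.

For every other cell, split the mean back into the original conditional ensemble, so that the mean potential is unchanged. A cell at depth $d$ has merging error at most $r_d^2\le2^{-J}$. A light cell has merging error at most one. The sets at each depth are disjoint, so the light cells have total probability at most $2^{-J}$. Averaging over all cells proves Eq.~\eqref{eq:merge}.
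\end{proof}

\begin{thebibliography}{99}

\bibitem{Schreiber} F. J. Schreiber, J. Eisert, and J. J. Meyer, Classical surrogates for quantum learning models, Phys. Rev. Lett. \textbf{131}, 100803 (2023).

\bibitem{Shin} S. Shin, Y. S. Teo, and H. Jeong, Dequantizing quantum machine learning models using tensor networks, Phys. Rev. Research \textbf{6}, 023218 (2024); arXiv:2307.06937.

\bibitem{Masot} S. Masot-Llima, E. Gil-Fuster, C. Bravo-Prieto, J. Eisert, and T. Guaita, Prospects for quantum advantage in machine learning from the representability of functions, arXiv:2512.15661.

\bibitem{LeGall} F. Le Gall, Exponential separation of quantum and classical online space complexity, in \emph{Proc. SPAA} (2006).

\bibitem{Gavinsky} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, Exponential separations for one-way quantum communication complexity, with applications to cryptography, in \emph{Proc. STOC} (2007).

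\bibitem{KPV} J. Kallaugher, O. Parekh, and N. Voronova, Exponential quantum space advantage for approximating maximum directed cut in the streaming model, in \emph{Proc. STOC} (2024).

\bibitem{Zhao} H. Zhao, A. Zlokapa, H. Neven, R. Babbush, J. Preskill, J. R. McClean, and H.-Y. Huang, Exponential quantum advantage in processing massive classical data, preprint (2026).

\bibitem{Bouland} A. Bouland, M. Ding, and S. Jain, Exponential quantum space advantage in random data streams, arXiv:2610.03645.

\bibitem{Voronova} N. Voronova, Four ways to stream: Exponential separations from random order and quantum memory, arXiv:2610.06727.

\bibitem{KNR} I. Kremer, N. Nisan, and D. Ron, On randomized one-round communication complexity, Comput. Complexity \textbf{8}, 21 (1999).

\bibitem{Aaronson} S. Aaronson, The learnability of quantum states, Proc. R. Soc. A \textbf{463}, 3089 (2007).

\bibitem{KonigTerhal} R. T. K\"onig and B. M. Terhal, The bounded-storage model in the presence of a quantum adversary, IEEE Trans. Inf. Theory \textbf{54}, 749 (2008).

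\bibitem{JainZhang} R. Jain and S. Zhang, New bounds on classical and quantum one-way communication complexity, Theor. Comput. Sci. \textbf{410}, 2463 (2009).

\bibitem{Boddu} N. G. Boddu, R. Jain, and H.-H. Lin, On relating one-way classical and quantum communication complexities, arXiv:2107.11623.

\bibitem{Verstraete} F. Verstraete and J. I. Cirac, Matrix product states represent ground states faithfully, Phys. Rev. B \textbf{73}, 094423 (2006).

\bibitem{Perez} A. P\'erez-Salinas, A. Cervera-Lierta, E. Gil-Fuster, and J. I. Latorre, Data re-uploading for a universal quantum classifier, Quantum \textbf{4}, 226 (2020).

\bibitem{Grant} E. Grant \emph{et al.}, Hierarchical quantum classifiers, npj Quantum Inf. \textbf{4}, 65 (2018).

\bibitem{Huggins} W. Huggins, P. Patil, B. Mitchell, K. B. Whaley, and E. M. Stoudenmire, Towards quantum machine learning with tensor networks, Quantum Sci. Technol. \textbf{4}, 024001 (2019).

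\bibitem{Lieb} E. H. Lieb, Convex trace functions and the Wigner--Yanase--Dyson conjecture, Adv. Math. \textbf{11}, 267 (1973).

\bibitem{Uhlmann} A. Uhlmann, Relative entropy and the Wigner--Yanase--Dyson--Lieb concavity in an interpolation theory, Commun. Math. Phys. \textbf{54}, 21 (1977).

\bibitem{KKL} J. Kahn, G. Kalai, and N. Linial, The influence of variables on Boolean functions, in \emph{Proc. FOCS} (1988).

\bibitem{ODonnell} R. O'Donnell, \emph{Analysis of Boolean Functions} (Cambridge University Press, 2014), Chaps. 5 and 9.

\bibitem{Kessler} E. M. Kessler, I. Lovchinsky, A. O. Sushkov, and M. D. Lukin, Quantum error correction for metrology, Phys. Rev. Lett. \textbf{112}, 150802 (2014).

\bibitem{BarYossef} Z. Bar-Yossef, T. S. Jayram, and I. Kerenidis, Exponential separation of quantum and classical one-way communication complexity, SIAM J. Comput. \textbf{38}, 366 (2008).

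\bibitem{Cosentino} A. Cosentino, R. Kothari, and A. Paetznick, Dequantizing read-once quantum formulas, arXiv:1304.5164.

\bibitem{AA} S. Aaronson and A. Ambainis, The need for structure in quantum speedups, Theory Comput. \textbf{10}, 133 (2014).

\bibitem{Petz} D. Petz, Monotonicity of quantum relative entropy revisited, Rev. Math. Phys. \textbf{15}, 79 (2003).

\bibitem{CV} E. A. Carlen and A. Vershynina, Recovery map stability for the data processing inequality, J. Phys. A \textbf{53}, 035204 (2020).

\bibitem{Montanari} A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. \textbf{19}, 385 (2008).

\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in \emph{Proc. SODA} (2012).

\end{thebibliography}

\end{document}
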